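\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{mathpazo}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}

\title{\textsc{The approximation rate of deep neural networks with an arbitrary H\"older continuous activation function}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Optimal approximation rates for deep neural networks are known when the activation function is smooth or nearly linear somewhere. We determine the exponent of the rate without such an assumption. Consider networks of bounded depth, width $N$ and polynomially bounded weights, with any non-affine H\"older continuous activation function $\sigma$. For $\alpha$-H\"older functions of $d\ge2$ variables, the best exponent of $1/N$ is exactly $\min\{2\alpha/d,\gamma(\sigma)\}$, where $\gamma(\sigma)$ is the exponent with which the networks approximate the single function $x\mapsto x$. This holds in mean square and in the uniform norm. Thus an activation function can fall behind ReLU only through its inability to act linearly. In mean square the construction works for every bounded measurable activation function that is not almost everywhere constant, and $L_2$ smoothness of order $s$ on one interval gives $\gamma(\sigma)\ge1/(2-2s)$. Cantor functions show that this is sharp for $1/2<s<1$: they are monotone, sigmoidal and H\"older continuous, yet their rates saturate at every depth. We also prove that least squares estimators attain the minimax regression rate, up to a logarithmic factor, below the saturation point.
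\end{abstract}

\section{Introduction}

The qualitative theory of neural network approximation asks almost nothing of the activation function. A continuous activation function gives universal approximation if and only if it is not a polynomial \cite{leshno}, and in mean square it is enough that it be bounded and non-constant \cite{hornik}. Some nowhere differentiable activation functions are universal even at bounded width \cite{kidger}.

The quantitative theory asks much more. For ReLU it is well developed \cite{yarotsky,schmidt,kohler,lu}. Networks of bounded depth and width $N$ approximate $\alpha$-H\"older functions on $[0,1]^d$ with error of exact order $(N^2\log N)^{-\alpha/d}$ \cite{nagler}. Ohn and Kim \cite{ohn} called for a theory that treats activation functions in a unified way, and gave one for piecewise linear and locally quadratic functions. Later work covers Sobolev norms \cite{guhring}, simulation of ReLU networks \cite{zhang}, constant depth \cite{liu} and definable activation functions \cite{kratsios}. In all of these settings a bounded number of nodes can pass a real number to the next layer with arbitrary accuracy. Without this property, the results we know of concern one hidden layer and Monte Carlo type rates \cite{barron,siegel}, or the Heaviside function \cite{kong}.

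This leaves the basic question behind \cite{ohn} unanswered. Which activation functions attain the optimal rate, and what rate do the others attain?

In this paper we answer the question at the level of exponents. A single number $\gamma(\sigma)$, the exponent of approximation of the identity function, determines the rates for all H\"older classes (Theorem \ref{thm:main}). Neither curvature nor break points play a role. We then bound $\gamma(\sigma)$ in terms of the smoothness of $\sigma$ and compute it for the Cantor functions, where it takes every value in $(1,\infty)$ (Theorem \ref{thm:gamma}).

Section \ref{sec:dnn} defines networks and their rate exponents, and Section \ref{sec:act} describes the activation functions. The main results are stated in Section \ref{sec:approx} and applied to regression in Section \ref{sec:slt}. Section \ref{sec:con} concludes. All proofs are in the Appendix.

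\subsection*{Notation}

We write $\|g\|_\infty$ for the supremum of $|g|$ on $[0,1]^d$. For a probability measure $\mu$ on $[0,1]^d$ we put
\[
\|g\|_\mu:=\Big(\int\min\{1,g^2\}\,d\mu\Big)^{1/2},
\]
and we write $\|g\|_2$ when $\mu$ is Lebesgue measure. This quantity satisfies the triangle inequality. For a bounded target, it controls the usual mean square error of a network whose output is clipped. The ramp function is $\rho(u):=\min\{1,\max\{u,0\}\}$. We use the convention $1/0=\infty$.

\section{Deep Neural Networks}
\label{sec:dnn}

We follow the notation of \cite{ohn}. A network with $L\ge1$ hidden layers is a function
\[
N_\sigma(\x|\theta):=A_{L+1}\circ\sigma\circ A_L\circ\cdots\circ\sigma\circ A_1(\x),
\]
where the maps $A_l$ are affine, $\sigma$ acts on each coordinate, and $\theta$ lists all weights and biases. There are no skip connections and no linear hidden nodes. Let $\Theta_d(L,N,S,B)$ be the set of parameters with $d$ inputs, one output, at most $L$ hidden layers (depth), at most $N$ nodes in each of them (width), at most $S$ nonzero entries (sparsity), and all entries in $[-B,B]$ (magnitude).

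\begin{Definition}
Let $\cF$ be a class of functions on $[0,1]^d$ and let $p\in\{2,\infty\}$. The \emph{rate exponent} $r_p(\sigma,\cF)\in[0,\infty]$ is the supremum of zero and of all $r$ for which there is an $L$ such that, for all large $N$,
\[
\sup_{f\in\cF}\ \inf_{\theta\in\Theta_d(L,N,\infty,N^L)}\|f-N_\sigma(\cdot|\theta)\|_p< N^{-r}.
\]
The \emph{identity exponent} $\gamma_p(\sigma)$ is the rate exponent of the single function $x\mapsto x$ on $[0,1]$.
\end{Definition}

\section{Classes of Activation Functions}
\label{sec:act}

\subsection{Admissible Activation Functions}

\begin{Definition}
A locally bounded Borel function $\sigma:\R\to\R$ is \emph{admissible} if some finite sum $\psi(x)=\sum_ic_i\sigma(a_ix+b_i)$ is bounded on $\R$ and is not almost everywhere constant. It is \emph{H\"older continuous} if there are $\beta\in(0,1]$ and $C_\sigma$ such that $|\sigma(x)-\sigma(y)|\le C_\sigma|x-y|^\beta$ whenever $|x-y|\le1$.
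\end{Definition}

The following functions are admissible.
\begin{itemize}
\item Every bounded Borel function that is not almost everywhere constant.
\item Every uniformly continuous function that is not affine. Indeed, $\sigma(x+h)-\sigma(x)$ is bounded for each $h$ and non-constant for some $h$. This includes all non-affine H\"older continuous functions.
\item Every power $\max\{x,0\}^k$ with $k\in\mathbb N$, by taking a $k$-th difference.
\end{itemize}

If $\sigma(t+h)=\sigma(t)+ah+O(|h|^{1+c})$ at one point $t$, with $a\ne0$ and $c>0$, then one rescaled node shows that $\gamma_2(\sigma)=\gamma_\infty(\sigma)=\infty$. Piecewise linear and locally quadratic functions have such a point. We are mainly interested in functions that have none.

\subsection{Local Smoothness}

\begin{Definition}
Let $s\in[0,1]$. We say that $\sigma$ has \emph{local smoothness $s$} if there is a bounded open interval $J$, on which $\sigma$ is not almost everywhere constant, and a constant $C$ such that
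\[
\int_{J\cap(J-h)}|\sigma(x+h)-\sigma(x)|^2\,dx\le C|h|^{2s}\qquad\text{for all }h\ne0.
\]
\end{Definition}

Every admissible function has local smoothness $0$. If it is non-constant on an interval, we may take
\begin{itemize}
\item $s=1/2$ if it has bounded variation there;
\item $s=\beta$ if it is $\beta$-H\"older there;
\item $s=(1+\beta)/2$ if it is $\beta$-H\"older and monotone there.
\end{itemize}

The last case contains our main example. For $\beta\in(0,1)$, consider the Cantor set in $[0,1]$ made of two copies of itself scaled by $2^{-1/\beta}$. Let $\mu_\beta$ be its natural probability measure. The \emph{Cantor function} $F_\beta(x):=\mu_\beta((-\infty,x])$ is nondecreasing and $\beta$-H\"older, with limits $0$ and $1$.

\section{Approximation of Smooth Functions by Deep Neural Networks}
\label{sec:approx}

\subsection{H\"older Smooth Functions}

Let $\alpha,R>0$ and $k:=\lceil\alpha\rceil-1$. The ball $\cH^{\alpha,R}=\cH^{\alpha,R}([0,1]^d)$ consists of the functions whose partial derivatives of order at most $k$ are bounded by $R$, and whose partial derivatives of order $k$ are $(\alpha-k)$-H\"older with constant $R$.

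\subsection{Approximation of H\"older Smooth Functions}

\begin{Theorem}
\label{thm:main}
Let $d\in\mathbb N$ and $\alpha,R>0$, with $d\ge2$ or $\alpha\ge1$.
\begin{enumerate}
\item[(a)] If $\sigma$ is H\"older continuous and not affine, then for $p\in\{2,\infty\}$,
\[
r_p(\sigma,\cH^{\alpha,R})=\min\Big\{\frac{2\alpha}{d},\ \gamma_p(\sigma)\Big\}.
\]
\item[(b)] If $\sigma$ is admissible, then $\min\{2\alpha/d,\gamma_2(\sigma)\}\le r_2(\sigma,\cH^{\alpha,R})\le\gamma_2(\sigma)$.
\item[(c)] Let $\sigma$ be as in (a), with $\gamma_2(\sigma)>2\alpha/d$. There are constants $L_0$ and $S_0$ such that, for all small $\epsilon$, every $f\in\cH^{\alpha,R}$ and every probability measure $\mu$, some
\[
\theta\in\Theta_d\big(L_0,\ \epsilon^{-d/\alpha},\ S_0\epsilon^{-d/\alpha}\log(1/\epsilon),\ \epsilon^{-L_0}\big)
\]
satisfies $\|f-N_\sigma(\cdot|\theta)\|_\mu\le\epsilon$. If $\gamma_\infty(\sigma)>2\alpha/d$, the same holds for $\|\cdot\|_\infty$.
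\end{enumerate}
\end{Theorem}

The second theorem gives a way to evaluate the identity exponent.

\begin{Theorem}
\label{thm:gamma}
\leavevmode
\begin{enumerate}
\item[(a)] If $\sigma$ is admissible and has local smoothness $s$, then $\gamma_2(\sigma)\ge1/(2-2s)$.
\item[(b)] For each $\beta\in(0,1)$ there is a $c>0$ with the following property. Every $F_\beta$ network $g$ with $N$ nodes in its first hidden layer, of any depth and magnitude, satisfies $\|g(x)-x\|_2\ge cN^{-1/(1-\beta)}$. Consequently $\gamma_2(F_\beta)=1/(1-\beta)$.
\end{enumerate}
\end{Theorem}

For $d\ge2$ and mean square error, the two theorems have the following consequences.
\begin{itemize}
\item If $\alpha\le d/4$, every admissible activation function attains the ReLU exponent $2\alpha/d$, however irregular it is.
\item For $1/2<s<1$, all admissible functions of local smoothness $s$ attain this exponent if and only if $\alpha\le d/(4-4s)$.
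\item A non-affine function that is $\beta$-H\"older for every $\beta<1$ attains it for all $\alpha$. Such a function may be nowhere differentiable.
\item The Cantor function has the exponent $\min\{2\alpha/d,1/(1-\beta)\}$.
\end{itemize}

Part (c) of Theorem \ref{thm:main} has the width and sparsity of \cite[Theorem 4.1]{ohn}, with bounded instead of logarithmic depth. The inequality $r_p\le2\alpha/d$ in part (a) is the usual entropy bound; see \cite{li} for H\"older continuous activation functions. For the Heaviside function, Kong et al.\ \cite{kong} showed that the first layer limits what any deeper network can do, and that linear nodes remove this limit. Theorem \ref{thm:gamma}(b) uses the same obstruction. Our proof of Theorem \ref{thm:main} also shows that the remedy is general. If linear nodes are allowed, it applies with $\gamma_2=\infty$ to every admissible $\sigma$.

We now outline the proofs. A rough node behaves like a noisy one. Averaging many shifted nodes, as in \cite{barron,siegel}, gives any Lipschitz function to accuracy $1/Q$ with $Q^C$ nodes. We can afford this only when $Q$ is a very small power of $1/\epsilon$. We therefore compute with bits, and restore them in each layer as von Neumann did for unreliable circuits \cite{neumann}. The Taylor coefficients of $f$ are kept in square weight matrices, as in \cite{kohler,lu}. We address these matrices by Hadamard patterns with random signs, so that the noise of their many inputs does not accumulate.

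High precision is then needed only to turn the input into bits and the bits into the output. Both conversions can be built from an approximate identity, which proves Theorem \ref{thm:main}. For Theorem \ref{thm:gamma}(a) we have only a map that preserves small \emph{differences} accurately, while it displaces points by far more than $\epsilon$. We record the digits of the input after this distortion. We then send trial values through the same distortion, subtract the recorded digits, and use the remainder to improve the trial value. This is a form of defect correction \cite{stetter}.

\section{Application to Statistical Learning Theory}
\label{sec:slt}

Let $\cF(L,N,S,B)$ be the set of networks with parameters in $\Theta_d(L,N,S,B)$. Write $\cN(\eta,\cF)$ for the $\eta$-covering number of $\cF$ in the norm $\|\cdot\|_\infty$. At bounded depth, the Lipschitz condition in \cite[Proposition 5.1]{ohn} can be weakened, as is also done in \cite{li}.

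\begin{Proposition}
\label{prop:entropy}
Let $\sigma$ be H\"older continuous. For $N,B\ge2$ and $0<\eta\le1$,
\[
\log\cN(\eta,\cF(L,N,S,B))\le C(\min\{S,N^2\}+1)\log(NB/\eta),
\]
where $C$ depends only on $\sigma$, $d$ and $L$.
\end{Proposition}

\subsection{Application to Regression}

Let $(\x_i,y_i)$, $i=1,\dots,n$, be independent, with $\x_i\sim\mu$ and with $y_i$ given $\x_i$ normal with mean $f_0(\x_i)$ and variance one. Put $N_n:=n^{d/(2\alpha+d)}$. Let $\cF_n$ consist of the functions in $\cF(L_0,N_n,S_0N_n\log n,n^{L_0})$, clipped to $[-R,R]$.

\begin{Theorem}
\label{thm:reg}
Let $d\ge2$ or $\alpha\ge1$. Let $\sigma$ be H\"older continuous and not affine, with $\gamma_2(\sigma)>2\alpha/d$. There are constants $L_0$, $S_0$ and $C$, independent of $\mu$, such that for large $n$ a least squares estimator $\hat f_n$ over $\cF_n$ satisfies
\[
\sup_{f_0\in\cH^{\alpha,R}}\E\int(\hat f_n-f_0)^2\,d\mu\le Cn^{-\frac{2\alpha}{2\alpha+d}}\log^2n .
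\]
\end{Theorem}

This is the minimax rate \cite{stone} up to the logarithm. The condition on $\gamma_2$ holds for the activation functions of \cite[Theorem 5.2]{ohn}, and whenever $\sigma$ has local smoothness $s>1-d/(4\alpha)$. Some condition is necessary. For $\sigma=F_\beta$, uniform design and a non-constant linear $f_0$, the proof of Theorem \ref{thm:gamma}(b) gives a squared error of order at least $N_n^{-2/(1-\beta)}$. This exceeds the minimax rate by a power of $n$ when $\alpha>d/(1-\beta)$.

\section{Conclusions}
\label{sec:con}

Ohn and Kim \cite{ohn} traced the power of an activation function to its break points or to its curvature, and suggested combining the two. For the rate exponent on H\"older classes, neither matters. Any admissible nonlinearity is sufficient, and the only possible bottleneck is the cost of passing a number through the network unchanged. This cost vanishes for the usual activation functions and is decisive for the Cantor functions.

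Several points are not settled here. Our bounds on the width identify the exponent but not the lower order factors. Theorem \ref{thm:gamma}(a) is proved only in mean square, and we do not claim that it is sharp for $s<1/2$. We have also left out the case $d=1$, $\alpha<1$.

\appendix

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:gamma}}

\subsection{Conventions}

Throughout, $\sigma$ is admissible. We fix an integer $m\ge3$, let $Q$ be a sufficiently large power of two, and put
\[
\delta:=Q^{-m},\qquad\tau:=Q^{-4}.
\]
The letter $C$ denotes constants that \emph{do not depend on $m$ or $Q$}. They may depend on $\sigma,d,\alpha,R$ and on the exponents $\gamma$ and $s$ below. The words \emph{bounded} and \emph{polynomial}, and the symbol $O(\cdot)$, refer to $Q\to\infty$ with $m$ fixed. In particular, a bounded or polylogarithmic factor is at most $Q$. At the end we take $m$ large, which makes $Q^C$ an arbitrarily small power of $1/\delta$.

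A \emph{block} is a random network with a fixed architecture, bounded depth, and polynomial width and magnitude. Blocks are composed by merging adjacent affine maps, and blocks of equal depth can be placed side by side. Each use of a block has fresh independent randomness, except for the replay in Lemma \ref{lem:digit}. By conditioning, a statement that holds for each fixed input therefore also holds for an input produced by earlier blocks.

An event is \emph{negligible} if, for any prescribed $k$, its probability can be made $O(Q^{-k})$, uniformly in the input, at the price of bounded factors in depth and width. A union of polynomially many negligible events is negligible.

\subsection{Computation at Low Precision}

\begin{Lemma}
\label{lem:copy}
There is a constant $C_1\ge1$, depending only on $\sigma$, such that the following holds for all large $T$. For every $T$-Lipschitz $\phi:[-T,T]\to[-T,T]$ there is a random network $G$ with one hidden layer whose width, magnitude and supremum over all of $\R$ are at most $T^{C_1}$, and
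\[
\Pr\big(|G(u)-\phi(u)|>1/T\big)\le e^{-T}\qquad\text{for each }u\in[-T,T].
\]
\end{Lemma}

\begin{proof}
It suffices to use nodes with the bounded activation function $\psi$ from the definition of admissibility. Since $\psi$ is not almost everywhere a polynomial, its Fourier transform is not supported in $\{0\}$. Hence there is a $\zeta\in C_c^\infty(\R\setminus\{0\})$ with $\int\psi\hat\zeta\ne0$, where $\hat\zeta(t)=\int\zeta(\xi)e^{-i\xi t}d\xi$. Fix $w\in C_c^\infty((-1,1))$ with $w(0)=1$ and put
\[
V_\xi(x):=\int\psi(t)e^{-i\xi t}\,w\Big(\frac{t-x}{K}\Big)dt .
\]
As $K\to\infty$, we have $\int V_\xi(0)\zeta(\xi)d\xi\to\int\psi\hat\zeta$. So for each large $K$ there is a $\xi$ in the support of $\zeta$ for which $V:=V_\xi$ satisfies $|V(0)|\ge1/C$. Also $|V''|\le C/K$.

Put $v:=V/V(0)$ if $|V'(0)|\le K^{-1/2}$, and $v:=V'/V'(0)$ otherwise. In both cases $|v(x)-1|\le C(1+x^2)K^{-1/2}$. Moreover $e^{i\xi x}v(x)=\int_{-K}^K\psi(x+t)\kappa(t)dt$ for a kernel with $|\kappa|\le C$. Thus
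\begin{equation}
\label{eq:wave}
\Big|\int_{-K}^K\psi(x+t)\kappa(t)dt-e^{i\xi x}\Big|\le C(1+x^2)K^{-1/2}.
\end{equation}

Extend $\phi$ by reflection to a function of period $4T$. By Jackson's theorem it is within $1/(4T)$ of a sum $\sum_{|j|\le CT^3}a_je^{i\pi ju/(2T)}$ with $|a_j|\le2T$. Apply \eqref{eq:wave} to each term, with $x=\pi ju/(2T\xi)$ and $K=T^{24}$. Since $|x|\le CT^3$, the total error is at most $CT^{10}K^{-1/2}\le1/(4T)$.

Taking real parts, we find that $\phi(u)$ is within $1/(2T)$ of $\E[c\,\psi(au+b)]$ for a random triple $(a,b,c)$ with entries at most $T^C$ in absolute value. Let $G$ be the average of a sufficiently large power of $T$ independent copies, and apply Hoeffding's inequality.
\end{proof}

We call $G$ a \emph{$T$-copy} of $\phi$, and we always use $Q^2\le T\le Q^C$. A real number \emph{encodes} the bit $b\in\{0,1\}$ if it is within $Q^{-2}$ of $b$.

\begin{Lemma}
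\label{lem:gate}
There is a block of width $Q^C$, called a \emph{gate}, with the following property. For each $u\in\R$, outside a negligible event, its output encodes a bit. This bit is $0$ if $-Q^2\le u\le1/4$, and $1$ if $3/4\le u\le Q^2$.
\end{Lemma}

\begin{proof}
Each layer maps $u$ to $G(u-U)$, where $G$ is a $T$-copy of $u\mapsto\rho(Qu)$ and $U$ is uniform on $[1/3,2/3]$. Take $T=Q^3$ in the first layer, and $T=Q^{3C_1+1}$ in $k$ further layers. Whatever $u$ is, the output of the first layer lies in the range on which the second is accurate.

Discard the exponentially unlikely event that some copy is inaccurate within its range. For $u$ in the two stated intervals, the first layer gives the correct bit. Each further layer preserves an encoded bit. It also turns any other input into an encoded bit, unless that input lies in $[U,U+1/Q]$. The probability that this happens $k$ times in a row is at most $(3/Q)^k$.
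\end{proof}

One such layer delays an encoded bit, so bits can be made available at any later layer. A signed sum of at most $Q^2/4$ encoded bits is within $1/4$ of its true value. Hence a Boolean threshold circuit of bounded depth and polynomial size $z$, with weights $\pm1$ and fan-in at most $Q^2/4$, is computed outside a negligible event by a block of width and sparsity $zQ^C$. We use three kinds of circuits.
\begin{itemize}
\item Addition, multiplication and comparison of numbers with $O(\log Q)$ bits have threshold circuits of bounded depth and polylogarithmic size \cite{chandra}.
\item The binary digits of a sum of $O(Q)$ bits are signed sums of its $O(Q)$ comparisons with integers.
\item One of $D$ bits, with $D$ polynomial, is selected from its address by $D$ conjunctions and a tree of disjunctions of fan-in $Q$.
\end{itemize}

To \emph{quantize} $u$ at mesh $\eta$, apply gates to $u/\eta-i+1$ for $-2Q<i\le2Q$. The resulting bits $b_i$ represent the number $q:=\eta(\sum_ib_i-2Q)$. Outside a negligible event, they are properly encoded for every real $u$, and
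\begin{equation}
\label{eq:quant}
|q-u|\le3\eta/4\qquad\text{if }|u|\le2Q\eta .
\end{equation}

\begin{Lemma}
\label{lem:table}
Let $D=2^l$ be polynomial in $Q$. Every function $F:\{0,1\}^l\times\{0,1\}^l\to\{0,1\}$ is computed on encoded bits, outside a negligible event, by a block of width $DQ^C$. If $\sigma$ is H\"older continuous, the sparsity can be taken to be at most $2D^2+DQ^C$.
\end{Lemma}

\begin{proof}
If $\sigma$ is $\beta$-H\"older, choose $t_0,t_1$ with $\sigma(t_0)\ne\sigma(t_1)$ and consider the single node
\[
\nu(u):=\frac{\sigma(t_0+(t_1-t_0)u)-\sigma(t_0)}{\sigma(t_1)-\sigma(t_0)}.
\]
Otherwise put $\nu(u):=u$, which needs no node, and $\beta:=1$. In either case $|\nu(u)-b|\le C|u-b|^\beta$ for $u$ near $b\in\{0,1\}$.

Let the input be $(i_0,a)$, and put $H_{aj}:=(-1)^{a\cdot j}$ for $j\in\{0,1\}^l$. Compute the $D$ parities of $a\cdot j$ by circuits, and apply $1-2\nu$ to each. This gives numbers $H_{aj}+e_j$ with $|e_j|\le CQ^{-2\beta}$. Take independent random signs $\omega_{a'}$ and form the $D$ linear combinations
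\[
u_i:=\sum_{a'}\omega_{a'}F(i,a')\,\frac1D\sum_jH_{a'j}(H_{aj}+e_j)
=\omega_aF(i,a)+\sum_{a'}\omega_{a'}F(i,a')\hat e_{a'},
\]
where $\hat e_{a'}:=D^{-1}\sum_jH_{a'j}e_j$. By Parseval's identity, $\sum_{a'}\hat e_{a'}^2\le CQ^{-4\beta}$. The signs are independent of the errors $e_j$. So by Hoeffding's inequality the last sum is at most $Q^{-\beta}$ in absolute value for all $i$, outside a negligible event.

Apply gates to $\nu(u_i)$ and $\nu(-u_i)$. The disjunction of the two bits is $F(i,a)$. Finally select the bit with $i=i_0$. In the H\"older case, the only dense layer joins $D$ nodes to $2D$ nodes.
\end{proof}

\subsection{Relays and Cleaners}

Two kinds of blocks work at high precision. A \emph{relay} is a block $g$ such that, for all $z,z'\in[-2,2]$,
\begin{equation}
\label{eq:relay}
\Pr\big(|g(0)|>\tau\delta\big)\le\tau,\qquad
\Pr\big(|g(z)-g(z')-(z-z')|>\tau\max\{|z-z'|,\delta\}\big)\le\tau .
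\end{equation}
A relay need not be within $\delta$ of the identity. A \emph{cleaner} is a block $\chi$ such that
\[
\E\min\{1,|\chi(u)-b|^2\}\le(\tau\delta)^2\qquad\text{whenever $u$ encodes $b$.}
\]

\begin{Lemma}
\label{lem:fromid}
If $0<\gamma<\gamma_2(\sigma)$, there are a relay and a cleaner of width $Q^C\delta^{-1/\gamma}$.
\end{Lemma}

\begin{proof}
Put $\delta':=Q^{-C'}\delta$, with $C'$ to be chosen. There is a network $I$ of bounded depth, polynomial magnitude and width $\lceil\delta'^{-1/\gamma}\rceil$ such that $\|I(x)-x\|_2\le\delta'$. Let $g(z):=8(I(z/8+U)-U)$, with $U$ uniform on $[1/4,3/4]$. Then
\begin{equation}
\label{eq:id}
\E\min\{1,|g(z)-z|^2\}\le128\,\delta'^2\qquad\text{for }|z|\le2 .
\end{equation}
By Chebyshev's inequality, $g$ is a relay if $C'\ge7$.

The cleaner repeatedly measures its own error at low precision and subtracts it. We first describe the measurement. Its inputs are a number $v$ and an encoded bit $b$, and it works at a given scale $\eta$. For $a\in\{0,1\}$, let $w_a$ be the output of a $Q^2$-copy of the identity at $(v-a)/\eta$. Always $|w_a|\le A:=Q^{2C_1}$. In the same layer, use a copy of a ramp to compute $\tilde b$ with $|\tilde b-b|\le1/(AQ^3)$. Let $\phi$ be $2$-Lipschitz, equal to the identity on $[-2,2]$ and zero outside $[-3,3]$. With $4A$-copies $G,G'$ of $\phi$, put
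\[
c:=G(w_0+2A\tilde b)+G'(w_1+2A(1-\tilde b)).
\]
The argument containing $w_{1-b}$ lies in $[3,4A]$, and the other is within $2Q^{-3}$ of $w_b$. Delay $c$ by $Q^2$-copies of the identity until its depth is twice that of $g$. Then $|c|\le W$ always, where $W=Q^C\ge1$ does not depend on $C'$. Outside a negligible event,
\[
|c-(v-b)/\eta|\le1/(2Q)\qquad\text{if }|v-b|\le\eta .
\]

Now let $v_2:=u$ encode $b$, and carry an encoded copy of $b$ along. For $t=2,\dots,m+4$, put $v_{t+1}:=g_t'(g_t(v_t))-Q^{-t}c_t$. Here $g_t,g_t'$ are independent versions of $g$, and $c_t$ is the measurement of $v_t$ at scale $Q^{-t}$. Let $e$ be the largest error made by a version of $g$ whose input lies in $[-2,2]$. By \eqref{eq:id}, $\E\min\{1,e^2\}\le Q\delta'^2$.

Suppose that $e\le Q^{-3}/W$ and that no measurement fails. As long as $Q^{-t}\ge4Qe$, induction gives $|v_{t+1}-b|\le Q^{-t-1}/2+2e\le Q^{-t-1}$. At the first $t$ with $Q^{-t}<4Qe$, if there is one, we have $|v_t-b|\le4Qe$. From then on each round moves the value by at most $2e+4QWe$. Hence all inputs stay in $[-2,2]$, and $|v_{m+5}-b|\le Q^{-m-5}+Q^2We$. So for every value of $e$, outside a negligible event,
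\[
\min\{1,|v_{m+5}-b|\}\le Q^{-m-5}+Q^3W\min\{1,e\}.
\]
Since $\tau\delta=Q^{-m-4}$, we obtain a cleaner for a large enough $C'$ that does not depend on $m$.
\end{proof}

\begin{Lemma}
\label{lem:fromreg}
Suppose that $\sigma$ has local smoothness $s$ on an interval $J$, and is not almost everywhere affine on $J$. Then there are a relay and a cleaner of width $Q^C\delta^{2s-2}$.
\end{Lemma}

\begin{proof}
Let $j\in\{1,2\}$. The $j$-th distributional derivative of $\sigma$ does not vanish on $J$. So there is a $\kappa\in C_c^\infty(J)$ for which the smooth function $\phi(z):=\int\sigma(z+b)\kappa(b)db$ has $\phi^{(j)}(0)=1$. Let $b_1,\dots,b_M$ be independent and uniform on a compact interval $J_0\subset J$ containing the support of $\kappa$. Put
\[
\Phi_j(z):=\frac{|J_0|}{M}\sum_{i=1}^M\kappa(b_i)\sigma(z+b_i).
\]
For small $z,z'$, we have $\E\Phi_j(z)=\phi(z)$, and $\Phi_j(z)-\Phi_j(z')$ has variance at most $C|z-z'|^{2s}/M$. With $\lambda:=\tau^3$, define
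\[
G_1(z):=\frac{\Phi_1(\lambda z)-\Phi_1(0)}{\lambda},\qquad
G_2(z):=\frac{\Phi_2(\lambda z)+\Phi_2(-\lambda z)-2\Phi_2(0)}{\lambda^2},
\]
and $e_j(z):=G_j(z)-z^j$. Then $e_j(0)=0$, and by Taylor's theorem $\E e_j$ is $C\lambda$-Lipschitz on $[-2,2]$. For $r\ge\tau\delta$ we have $r^{2s}\le r^2(\tau\delta)^{2s-2}$. Therefore, with $M=\lceil Q^C\delta^{2s-2}\rceil$,
\begin{equation}
\label{eq:incr}
\E|e_j(z)-e_j(z')|^2\le\tau^4\max\{|z-z'|,\tau\delta\}^2\qquad\text{for }z,z'\in[-2,2].
\end{equation}
In particular, $G_1$ is a relay. By Hoeffding's inequality we may also assume that, for each $z\in[-2,2]$, the event $|e_j(z)|>\tau$ is negligible.

Let $z_0$ encode $b$. Iterate $z_{t+1}:=1-G_2(z_t)/\max\{G_2(1),1/2\}$, with a fresh $G_2$ each time. Put $b^{(0)}:=b$, $b^{(t+1)}:=1-b^{(t)}$ and $\Delta_t:=|z_t-b^{(t)}|$. Call a step successful if $|e_2|\le\tau$ at both $1$ and $z_t$. The map of a successful step exchanges $0$ and $1$ exactly, so
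\[
\Delta_{t+1}\le2|z_t^2-b^{(t)}|+2|e_2(z_t)-e_2(b^{(t)})|.
\]
For small $\Delta_t$, the first term is $2\Delta_t^2$ if $b^{(t)}=0$ and at most $5\Delta_t$ if $b^{(t)}=1$. The second is at most $4\tau$. Hence $\Delta_t\le6Q^{-2}$ as long as all steps are successful.

Let $a_t^2$ be the expectation of $\Delta_t^2$ times the indicator that the first $t$ steps are successful. By \eqref{eq:incr}, $a_{t+1}\le k_ta_t+2\tau^2(a_t+\tau\delta)$, where $k_t$ alternates between $12Q^{-2}$ and $5$. Thus $a_{t+2}\le(a_t+\tau\delta)/Q$, and $a_{2m+6}\le3\tau\delta/Q$. So $z_{2m+6}$ is the output of a cleaner.
\end{proof}

\subsection{Digitizing the Input}

A \emph{stored number} is an affine function $y$ of at most $Q^2$ bits, with coefficients in $[-1,1]$, where the bits are available in encoded form. To \emph{read} $y$, apply a fresh cleaner to each bit and form the same affine function. The result $\tilde y$ satisfies
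\begin{equation}
\label{eq:read}
\E\min\{1,|\tilde y-y|^2\}\le Q^{-4}\delta^2,\qquad\Pr(|\tilde y-y|>\delta/Q)\le Q^{-2}.
\end{equation}

\begin{Lemma}
\label{lem:digit}
Suppose that there are a relay and a cleaner of width $M$. Then there is a block of width $MQ^C$ with the following property. For each $x\in[0,1]$, outside a negligible event, it outputs the encoded binary digits of a number $\hat x\in[0,1]\cap\delta\mathbb Z$ with $|\hat x-x|\le Q\delta$.
\end{Lemma}

\begin{proof}
A composition of boundedly many independent relays satisfies \eqref{eq:relay} for $z,z'\in[-1,1]$, with $\tau$ replaced by $\tau':=Q^{-3}$. To see this, follow the images of $z$, $z'$ and $0$. Except with probability $O(\tau)$, each relay moves each such image $v$ by at most $2\tau\max\{|v|,\delta\}$, so the images stay in $[-2,2]$. Each relay then changes the difference of the first two by $O(\tau\max\{|z-z'|,\delta\})$.

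Let $g_0,\dots,g_{m-1}$ be independent compositions of this kind, each at least as deep as a gate followed by a cleaner. We delay bits so that each reading below ends in the same layer as the relay it is combined with. Put $\delta_t:=Q^{-t}/4$. There are boundedly many readings. By \eqref{eq:read}, all have error at most $\delta/Q$, except with probability $O(Q^{-2})$.

\emph{Recording.} Put $v_0:=x/4$. For $t=0,\dots,m-1$, quantize $v_t$ at mesh $\delta_{t+1}$, store the result $q_t$, and put
\[
v_{t+1}:=g_t(v_t)-\tilde q_t .
\]
The value $v_t$ is independent of $g_t$. If $|v_t|\le\delta_t$, then by \eqref{eq:quant} and \eqref{eq:relay}, except with probability $O(Q^{-2})$,
\[
|v_{t+1}|\le\tfrac34\delta_{t+1}+2\tau'\delta_t+\delta/Q\le\delta_{t+1}.
\]
So we may assume that $|v_t|\le\delta_t$ for all $t\le m$.

\emph{Replay.} We construct stored numbers $y_j$ with $|y_j-x/4|\le\delta_j$, starting from $y_0=0$. Given $y_j$ with $j\le m-2$, put $v_0':=\tilde y_j$ and
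\[
v'_{t+1}:=g_t(v_t'+U_t)-\tilde q_t,\qquad t=0,\dots,m-1 .
\]
Here $g_t$ has \emph{the same weights} as in the recording. The readings are fresh, and the $U_t$ are fresh and uniform on $[-\delta_{j+2},\delta_{j+2}]$.

The point $v_t'$ depends on $g_t$, so \eqref{eq:relay} does not apply to it directly. Instead consider the random set
\[
Z_t:=\{z:\ |z-v_t|\le2\delta_j,\ \ |g_t(z)-g_t(v_t)-(z-v_t)|>2\tau'\delta_j\},
\]
which we take to be empty if $|v_t|>1/4$. Since $v_t$ is independent of $g_t$, Fubini's theorem shows that the expected Lebesgue measure of $Z_t$ is at most $4\delta_j\tau'$. Since $U_t$ is independent of $(v_t',Z_t)$,
\[
\Pr(v_t'+U_t\in Z_t)\le\frac{4\delta_j\tau'}{2\delta_{j+2}}=\frac2Q .
\]

Assume that none of these events occurs, and put $\Delta_t:=v_t'-v_t$. Then $\Delta_0$ is within $\delta/Q$ of $y_j-x/4$. By induction, $|\Delta_t+U_t|\le2\delta_j$ and
\[
|\Delta_{t+1}-\Delta_t|\le\delta_{j+2}+2\tau'\delta_j+2\delta/Q\le2\delta_{j+2}.
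\]
As $|v_m|\le\delta_m\le\delta_{j+2}$, it follows that
\[
|v_m'-(y_j-x/4)|\le(2m+2)\delta_{j+2}\le\delta_{j+1}/4 .
\]
Quantize $v_m'$ at mesh $\delta_{j+1}$ and subtract the result from $y_j$. By \eqref{eq:quant}, this gives a stored number $y_{j+1}$ with $|y_{j+1}-x/4|\le\delta_{j+1}$.

\emph{Repetition.} We have shown that $|4y_{m-1}-x|\le Q\delta$, except with probability $O(1/Q)$. Even when this fails, Lemma \ref{lem:gate} shows that all stored bits are properly encoded outside a negligible event. Run $2k+1$ independent versions of the whole procedure. Use a circuit to take the median of their results and clip it to $[0,1]$. The probability of failure is now $O(Q^{-k})$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:gamma}}

\emph{Part (a).} If $\sigma$ is almost everywhere affine on $J$, its slope there is nonzero. One node then equals the identity almost everywhere on $[0,1]$, and $\gamma_2(\sigma)=\infty$.

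Otherwise apply Lemmas \ref{lem:fromreg} and \ref{lem:digit}, and read $\hat x$. This gives a block $g$ of width at most $Q^{(2-2s)m+C}$ with $\E\min\{1,|g(x)-x|^2\}\le(2Q\delta)^2$ for each $x$. By Fubini's theorem, some realization satisfies $\|g(x)-x\|_2\le2Q^{1-m}$. Given $N$, take the largest $Q$ for which the bound on the width is at most $N$. We obtain
\[
\gamma_2(\sigma)\ge\frac{m-2}{(2-2s)m+C}.
\]
Now let $m\to\infty$.

\medskip
\emph{Part (b).} By the construction of $\mu_\beta$, an interval of length $\ell$ has mass at most $C\ell^\beta$. An interval of radius $\ell\le1$ centered in the Cantor set has mass at least $\ell^\beta/C$.

Divide $[0,1]$ into $K$ equal intervals. We claim that a node $F_\beta(wx+b)$ is non-constant on at most $C_2K^\beta$ of them, with $C_2$ depending only on $\beta$. We may assume $w\ne0$. The images of the intervals under $x\mapsto wx+b$ are adjacent intervals of length $\ell=|w|/K$. The node is constant on those whose image misses the Cantor set. If $\ell\ge1$, at most three images meet that set. If $\ell<1$, enlarge each image that meets it by a factor of three about its center. The enlarged intervals have mass at least $\ell^\beta/C$ each. They cover no point more than four times, and they lie in an interval of length $3K\ell$. This proves the claim.

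Take $K=\lceil(2C_2N)^{1/(1-\beta)}\rceil$. Then the whole first layer, and hence $g$, is constant on at least half of the intervals. On each of these, $|g(x)-x|\ge1/(4K)$ on at least half of its length. Thus $\|g(x)-x\|_2\ge1/(8K)$. Part (a) with $s=(1+\beta)/2$ gives the matching bound on $\gamma_2(F_\beta)$.\qed

\subsection{Proof of Theorem \ref{thm:main}}

\emph{Construction in mean square.} By Theorem \ref{thm:gamma}, $\gamma_2(\sigma)\ge1/2$. Fix $0<\gamma<\gamma_2(\sigma)$. Given a small $\epsilon$, let $Q$ be the least power of two with $Q^2\delta\le\epsilon$. Let $h$ be the power of two with $h\le\epsilon^{1/\alpha}<2h$. We use the relay and the cleaner of Lemma \ref{lem:fromid}.

We first compute the digits of a point $\hat\x\in[0,1]^d$ with $|f(\hat\x)-f(\x)|\le C\epsilon$. If $\alpha\ge1$, then $f$ is Lipschitz, and it suffices to apply Lemma \ref{lem:digit} to each coordinate.

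If $\alpha<1$ and $d\ge2$, we treat each coordinate $x$ as follows. For every $t\ge0$ with $Q^{-t}>h$ and every $y\in Q^{-t}\mathbb Z\cap[-1,2]$, quantize $x-y$ at mesh $Q^{-t-1}$, all in parallel. Call the result $q_{t,y}$. Use selection circuits to compute $y_0=0$ and $y_{t+1}=y_t+q_{t,y_t}$. By \eqref{eq:quant}, $|x-y_t|\le Q^{-t}$. So the last $y_t$, clipped to $[0,1]$, is within $h$ of $x$. This costs width and sparsity at most $Q^C/h\le Q^Ch^{-d/2}$.

Divide $[0,1]^d$ into $h^{-d}$ cubes. At one corner of each cube, round the Taylor coefficients of $f$ of order less than $\alpha$ to accuracy $\epsilon$. This takes at most $C\log(1/\epsilon)$ bits per cube. Each of these bits is a function of the address of the cube. We compute it for the cube containing $\hat\x$ by Lemma \ref{lem:table}, with $D^2\le2h^{-d}$. A circuit then evaluates the rounded Taylor polynomial at $\hat\x$. Outside a negligible event, the result is within $C\epsilon$ of $f(\x)$. It is a constant multiple of a stored number, which we read. By \eqref{eq:read}, the resulting block $\Psi$ satisfies, for each $\x$,
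\begin{equation}
\label{eq:final}
\E\min\{1,|\Psi(\x)-f(\x)|^2\}\le C\epsilon^2,\qquad
\Pr(|\Psi(\x)-f(\x)|>C\epsilon)\le1/Q .
\end{equation}
For any $\mu$, Fubini's theorem gives a realization with $\|\Psi-f\|_\mu\le C\epsilon$.

The depth is bounded, the magnitude is polynomial in $1/\epsilon$, and the width is at most
\[
Q^C\big(h^{-d/2}+\delta^{-1/\gamma}\big)\le\epsilon^{-\max\{d/(2\alpha),\,1/\gamma\}-C/m}.
\]
Letting $m\to\infty$ and then $\gamma\uparrow\gamma_2(\sigma)$ gives $r_2\ge\min\{2\alpha/d,\gamma_2(\sigma)\}$.

If $\sigma$ is H\"older continuous, the sparsity is at most
\[
Ch^{-d}\log(1/\epsilon)+Q^Ch^{-d/2}+Q^C\delta^{-2/\gamma}.
\]
When $\gamma>2\alpha/d$ and $m$ is large, the last two terms and the width are $o(\epsilon^{-d/\alpha})$. Replacing $\epsilon$ by $\epsilon/C$ proves the first claim of (c).

\medskip
\emph{Construction in the uniform norm.} Let $\sigma$ be H\"older continuous. If $\gamma_\infty(\sigma)=0$, no construction is needed. Otherwise fix $0<\gamma<\gamma_\infty(\sigma)\le\gamma_2(\sigma)$, and let $\Psi$ be as above.

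Every realization of $\Psi$ is H\"older continuous, with a fixed exponent and a polynomial constant. Hence there is a grid of polynomial size such that $\Psi$ and $f$ change by at most $\epsilon$ when $\x$ is moved to the nearest grid point. Take $K$ independent versions of $\Psi$. By \eqref{eq:final}, the probability that at least $K/3$ of them err by more than $C\epsilon$ at a given point is at most $2^KQ^{-K/3}$. So for a bounded $K$ we can fix realizations with the following property. At \emph{every} $\x$, more than $2K/3$ of their outputs $y_1,\dots,y_K$ are within $C\epsilon$ of $f(\x)$. We call these outputs good. The same grid argument gives deterministic $T$-copies with error at most $2/T$ on all of $[-T,T]$.

There is a network $I$ of width $O(\delta^{-1/\gamma})$ that is uniformly within $\delta$ of the identity on $[-R-1,R+1]$. We carry the $y_i$ forward by boundedly many applications of $I$. The good ones remain within $\epsilon':=C\epsilon$ of $f(\x)$. To combine them, we use the function
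\[
\operatorname{med}(c_1,\dots,c_K):=-Q+Q^{-2}\sum_{j=-Q^3}^{Q^3-1}\rho\Big(\frac3K\sum_{i=1}^K\rho(Q^2c_i-j)-1\Big).
\]
Suppose that more than $2K/3$ of the $c_i$ lie in $[a,b]\subset[-Q,Q]$. Then the $j$-th term equals $1$ if $j+1\le Q^2a$, and $0$ if $j\ge Q^2b$. So the value lies within $Q^{-2}$ of $[a,b]$. Two layers of $Q^C$-copies of $\rho$ compute this function to accuracy $Q^{-2}$, provided that all $|c_i|\le Q^{2C_1}$.

Put $v_0:=0$ and $\eta_t:=\max\{Q^{-t},\epsilon\}$. In round $t$, let $c_i$ be the output of a $Q^2$-copy of the identity at $(y_i-v_t)/\eta_t$. Compute $\operatorname{med}(c_1,\dots,c_K)$, delay it by such copies to three times the depth of $I$, and call the result $c$. Set
\[
v_{t+1}:=I(I(I(v_t)))+\eta_tc .
\]
By induction, the arguments $(y_i-v_t)/\eta_t$ of the good outputs are bounded. Therefore $v_{t+1}$ is within $O(\eta_tQ^{-2})$ of the interval spanned by the good outputs, and
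\[
|v_{t+1}-f(\x)|\le\epsilon'+\eta_t/Q\le\epsilon'+\eta_{t+1},
\]
which continues the induction. Thus $|v_m-f(\x)|\le C\epsilon$ for all $\x$. The previous bounds on width and sparsity change only by bounded factors and by the value of $C$. This gives $r_\infty\ge\min\{2\alpha/d,\gamma_\infty(\sigma)\}$ and the second claim of (c).

\medskip
\emph{Converse bounds.} The ball contains $\x\mapsto cx_1$ for some $c\in(0,1]$. Take a network that approximates this function with error $N^{-r}$. Fix $x_2,\dots,x_d$ so that the error in $x_1$ is no larger, using Fubini's theorem when $p=2$. Absorb these values into the biases and divide by $c$. The result approximates the identity with error $N^{-r}/c$. Hence $r_p\le\gamma_p(\sigma)$ for every $\sigma$.

For small $\eta$, the ball also contains $\exp(\eta^{-d/\alpha}/C)$ functions that are bounded by $1/2$ and have mutual $L_2$ distances at least $5\eta$ \cite[Section 2.6]{tsybakov}. Suppose that each is within $\eta=N^{-r}$ of a network in $\cF(L,N,\infty,N^L)$. No two of these networks lie in one uniform ball of radius $\eta$. For H\"older continuous $\sigma$, Proposition \ref{prop:entropy} then gives $N^{rd/\alpha}=O(N^2\log N)$. Hence $r_\infty\le r_2\le2\alpha/d$. This completes the proof of (a) and (b).\qed

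\section{Proof of Proposition \ref{prop:entropy}}

Here $C$ depends on $\sigma$, $d$ and $L$. For all $x,y$ we have $|\sigma(x)-\sigma(y)|\le C(|x-y|^\beta+|x-y|)$. So all node values on $[0,1]^d$ are at most $(NB)^C$ in absolute value.

Change each parameter by at most $\eta'\le1$, and let $\Delta_l$ be the largest change in an output of the $l$-th affine map. Then $\Delta_1\le(d+1)\eta'$ and
\[
\Delta_{l+1}\le(NB)^C(\Delta_l^\beta+\Delta_l+\eta').
\]
The network output therefore changes by at most $(NB)^C\eta'^{\,\beta^L}$. It follows that rounding the nonzero parameters to a grid with $(NB/\eta)^C$ points gives an $\eta$-cover. At most $S':=\min\{S,CN^2\}$ parameters are nonzero, and there are at most $N^{C(S'+1)}$ choices of architecture and of their positions. Multiplying these counts proves the claim.\qed

\section{Proof of Theorem \ref{thm:reg}}

We use the oracle inequality of \cite[Lemma 4]{schmidt}. If $f_0$ and all members of $\cF_n$ are bounded by $R$, a least squares estimator satisfies
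\[
\E\int(\hat f_n-f_0)^2d\mu\le4\inf_{f\in\cF_n}\int(f-f_0)^2d\mu+C_R\,\frac{1+\log\cN(1/n,\cF_n)}{n},
\]
where $C_R$ depends only on $R$.

Apply Theorem \ref{thm:main}(c) with $\epsilon=n^{-\alpha/(2\alpha+d)}$. After a network $g$ is clipped to $[-R,R]$, its pointwise error is at most $\max\{1,2R\}\min\{1,|g-f_0|\}$. So the first term is $O(\epsilon^2)$. Clipping does not increase uniform distances, so Proposition \ref{prop:entropy} gives $\log\cN(1/n,\cF_n)=O(N_n\log^2n)$. Since $N_n/n=\epsilon^2$, the theorem follows.\qed

\begin{thebibliography}{99}

\bibitem{barron} A.~R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Trans. Inform. Theory}, 39:930--945, 1993.

\bibitem{chandra} A.~K. Chandra, L.~Stockmeyer and U.~Vishkin. Constant depth reducibility. \emph{SIAM J. Comput.}, 13:423--439, 1984.

\bibitem{guhring} I.~G\"uhring and M.~Raslan. Approximation rates for neural networks with encodable weights in smoothness spaces. \emph{Neural Networks}, 134:107--130, 2021.

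\bibitem{hornik} K.~Hornik. Approximation capabilities of multilayer feedforward networks. \emph{Neural Networks}, 4:251--257, 1991.

\bibitem{kidger} P.~Kidger and T.~Lyons. Universal approximation with deep narrow networks. \emph{Proc. Conference on Learning Theory}, PMLR 125:2306--2327, 2020.

\bibitem{kohler} M.~Kohler and S.~Langer. On the rate of convergence of fully connected deep neural network regression estimates. \emph{Ann. Statist.}, 49:2231--2249, 2021.

\bibitem{kong} I.~Kong, J.~Chen, S.~Langer and J.~Schmidt-Hieber. On the expressivity of deep Heaviside networks. Preprint, 2025.

\bibitem{kratsios} A.~Kratsios, S.~Brugiapaglia, B.~J. Kim, G.~Cousins and H.~S\'aez de Oc\'ariz Borde. Algorithmic foundations of deep learning: complexity-theoretic rates and a characterization of universal approximation. arXiv:2606.26705, 2026.

\bibitem{leshno} M.~Leshno, V.~Y. Lin, A.~Pinkus and S.~Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. \emph{Neural Networks}, 6:861--867, 1993.

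\bibitem{li} B.~Li, Z.~Shen, H.~Yang and S.~Zhang. Optimal tradeoffs between network size and parameter magnitude in neural approximation and minimax regression. arXiv:2609.25710, 2026.

\bibitem{liu} Y.~Liu, Z.~Wang, L.~Wu and S.~Zhang. Smoothness adaptivity in constant-depth neural networks: optimal rates via smooth activations. arXiv:2602.19691, 2026.

\bibitem{lu} J.~Lu, Z.~Shen, H.~Yang and S.~Zhang. Deep network approximation for smooth functions. \emph{SIAM J. Math. Anal.}, 53:5465--5506, 2021.

\bibitem{nagler} T.~Nagler. Optimal approximation of smooth functions by ReLU neural networks. arXiv:2610.22693, 2026.

\bibitem{ohn} I.~Ohn and Y.~Kim. Smooth function approximation by deep neural networks with general activation functions. \emph{Entropy}, 21:627, 2019. Results are cited by their numbers in arXiv:1906.06903.

\bibitem{schmidt} J.~Schmidt-Hieber. Nonparametric regression using deep neural networks with ReLU activation function. \emph{Ann. Statist.}, 48:1875--1897, 2020.

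\bibitem{siegel} J.~W. Siegel and J.~Xu. Approximation rates for neural networks with general activation functions. \emph{Neural Networks}, 128:313--321, 2020.

\bibitem{stetter} H.~J. Stetter. The defect correction principle and discretization methods. \emph{Numer. Math.}, 29:425--443, 1978.

\bibitem{stone} C.~J. Stone. Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.}, 10:1040--1053, 1982.

\bibitem{tsybakov} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem{neumann} J.~von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. In \emph{Automata Studies}, pages 43--98. Princeton University Press, 1956.

\bibitem{yarotsky} D.~Yarotsky. Error bounds for approximations with deep ReLU networks. \emph{Neural Networks}, 94:103--114, 2017.

\bibitem{zhang} S.~Zhang, J.~Lu and H.~Zhao. Deep network approximation: beyond ReLU to diverse activation functions. \emph{J. Mach. Learn. Res.}, 25, 2024.

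\end{thebibliography}

\end{document}
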